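\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Vcal}{\mathcal V}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Measurement Complexity of Uniform Exact Recovery via Constrained Matching Pursuit: Lower Bounds and a Cubic Threshold}
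\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained matching pursuit is a greedy algorithm for recovering sparse vectors that lie in a constraint set. This paper studies how many measurements a constraint can save when every $K$-sparse vector of length $N$ is to be recovered in $K$ steps, with a fixed margin in the selection rule. All orders below are up to powers of $\log N$. Without a constraint, the optimal number of measurements is $\min\{N,K^2\}$. We show that nonnegativity lowers the exponent $2$ if and only if $N$ is polynomially smaller than $K^3$. We also show that no irreducible, convex, coordinate projection admissible set allows fewer than $\min\{N,K^{5/3}\}$ measurements. For the nonconvex set $\{0,1\}^N$ we determine the optimal number for all $N$ and $K$: it is $\min\{N,K^2,\max\{K^{3/2},\sqrt{NK}\}\}$. The same formula holds for the irrepresentable condition of the nonnegative Lasso, which is thereby separated from nonnegative matching pursuit by a power of $K$. The main tool is a necessary and sufficient recovery condition for supports of arbitrary size. On the nonnegative orthant, it is Tropp's exact recovery condition with absolute values replaced by positive parts.
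\end{abstract}

\section{Introduction}

A basic question about a sparse recovery algorithm is how many linear measurements it needs when the measurement matrix is chosen as well as possible \cite{FR}. For a greedy algorithm, the strongest form of success is uniform exact support recovery: for every $K$-sparse vector in $\R^N$, each selected index is correct, so that the vector is found in at most $K$ steps.

For the orthogonal matching pursuit (OMP), this property is characterized by Tropp's exact recovery condition \cite{Tropp}. The condition holds for matrices of small coherence, which exist with $O(K^2\log N)$ rows. By the Welch bound \cite{Welch}, arguments based on coherence cannot go below the order $\min\{N,K^2\}$; see also \cite{Rauhut} for negative results on random matrices.

Constraints, especially nonnegativity, have been built into greedy algorithms in the hope of doing better \cite{BEZ,YWD}. Nguyen, Soussen, Idier and Djermoune \cite{NSID} prove $K$-step recovery by the nonnegative OMP under the same coherence condition as for the OMP. Itoh, Duarte and Parente \cite{IDP} give fixed-support conditions for the nonnegative Lasso. Shen and Mousavi \cite{SM} formulate constrained matching pursuit on a general constraint set, observe that its success depends strongly on that set, and introduce the coordinate projection (CP) admissible sets. On the nonnegative orthant, they characterize recovery for supports of size two and three, and give sufficient conditions for larger supports. These works leave open what the exact condition is for large supports, and how many measurements a constraint can save.

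This paper addresses both questions. We first find the exact uniform recovery condition on every irreducible, closed, convex and CP admissible cone. It takes the form of a maximum principle, from which we derive two kinds of lower bounds. The first selection step forces the columns to behave like a spherical code, and adapting arguments of Levenshtein \cite{Lev} and Balla \cite{Balla} gives the orders $\sqrt{NK}$ and $K^{3/2}$. The least squares step creates a further obstruction, of order $K^{5/3}$, which is not implied by any bound for spherical codes. We know of no earlier superlinear lower bound for nonnegative greedy recovery with designed matrices. We then construct matrices that attain the first bound on $\{0,1\}^N$, and that break the quadratic barrier on $\R^N_+$ throughout the range of $N$ where the lower bounds permit it.

The main results are stated in Section~\ref{sect:main}. Section~\ref{sect:erc} establishes the recovery condition, Section~\ref{sect:lower} the lower bounds, and Section~\ref{sect:upper} the construction. Section~\ref{sect:proofs} completes the proofs and treats the nonnegative Lasso, and Section~\ref{sect:concl} concludes.

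{\it Notation}. Throughout, $1\le K\le N$, $N\ge3$, the matrix $A\in\R^{m\times N}$ has unit columns $A_{\bullet i}$, and $G:=A^TA$. For an index set $\Scal$, we write $A_{\bullet\Scal}$ for the column submatrix, $G_\Scal$ for the principal submatrix, $G_{\Scal j}$ for the part of column $j$ indexed by $\Scal$, and $\one_\Scal$ for the indicator vector. Vectors indexed by $\Scal$ are extended by zero when needed. The set of vectors with at most $K$ nonzero entries is $\Sigma_K$. We put $t_+:=\max(t,0)$ and $t_-:=(-t)_+$. These operations and all vector inequalities are entrywise, and $G^+$, $G^-$ are the entrywise positive and negative parts of $G$. A maximum over the empty set is zero, and logarithms are natural.

\section{Constrained Matching Pursuit: Algorithm and Main Results}\label{sect:main}

Let $\Pcal\subseteq\R^N$ be a closed set containing $0$, let $y=Az$ with $z\in\Pcal$, and fix $\gamma\in(0,1]$. Starting from $x^0=0$ and $\Jcal_0=\emptyset$, the algorithm $\mathrm{CMP}_\gamma$ repeats the following for $k=0,1,\ldots$
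\begin{itemize}
\item[(S1)] For each $j$, compute the gain
\[
\Delta_j:=\|y-Ax^k\|_2^2-\min\big\{\|y-A(x^k+t\mathbf e_j)\|_2^2 \,:\, x^k+t\mathbf e_j\in\Pcal\big\}.
\]
\item[(S2)] Select any $j$ with $\Delta_j\ge\gamma^2\max_i\Delta_i$, and set $\Jcal_{k+1}:=\Jcal_k\cup\{j\}$.
\item[(S3)] Let $x^{k+1}$ be any minimizer of $\|y-Aw\|_2^2$ over $w\in\Pcal$ with $\supp(w)\subseteq\Jcal_{k+1}$.
\end{itemize}
The case $\gamma=1$ is the algorithm of \cite{SM}. A value $\gamma<1$ gives the usual weak selection rule \cite{Tropp}, and asks that correct indices win by a margin. Every run of $\mathrm{CMP}_1$ is a run of $\mathrm{CMP}_\gamma$.

\begin{definition}
We say that $\mathrm{CMP}_\gamma$ {\em recovers} $z$ if every run satisfies $\Jcal_n=\supp(z)$ and $x^n=z$ for $n=|\supp(z)|$. The {\em measurement complexity} $m_\gamma(\Pcal,K)$ is the least $m$ for which there is $A\in\R^{m\times N}$ with unit columns such that $\mathrm{CMP}_\gamma$ recovers every $z\in\Sigma_K\cap\Pcal$.
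\end{definition}

For $\gamma=1$ this is the exact vector recovery of \cite{SM}; see \cite[Theorem 3.1]{SM}. A set $\Pcal$ is {\em CP admissible} if it is preserved by setting any collection of coordinates to zero. It is {\em irreducible} if no coordinate vanishes identically on it. Convex examples are $\R^N$, $\R^N_+$, the cube $[0,1]^N$ and the $\ell_p$-balls with $p\ge1$; a nonconvex example is $\{0,1\}^N$. Define
\[
M_a(N,K):=\min\Big\{N,\ K^2,\ \max\big\{K^a,\sqrt{NK}\big\}\Big\}.
\]

\begin{theorem}\label{thm:main}
For each $\gamma\in(0,1)$ there are constants $c,C>0$, depending only on $\gamma$, such that the following hold:
\begin{itemize}
\item[(i)] Every irreducible, closed, convex and CP admissible set $\Pcal\subseteq\R^N$ satisfies
\[
m_\gamma(\Pcal,K)\ \ge\ c\,M_{5/3}(N,K).
\]
\item[(ii)] On the nonnegative orthant,
\[
m_\gamma(\R^N_+,K)\ \le\ C\min\Big\{N,\ K^2,\ \max\big\{K^{7/4},K^{5/4}N^{1/4}\big\}\Big\}\log^8N.
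\]
\item[(iii)] On the binary cube,
\[
c\,M_{3/2}(N,K)\ \le\ m_\gamma(\{0,1\}^N,K)\ \le\ C\,M_{3/2}(N,K)\log^8N.
\]
\end{itemize}
\end{theorem}

These bounds should be compared with the unconstrained ones, which follow from standard coherence arguments recalled in Section~\ref{sect:proofs}:
\begin{equation}\label{eqn:free}
c\min\{N,K^2\}\ \le\ m_\gamma(\R^N,K)\ \le\ C\min\{N,K^2\log N\}.
\end{equation}
The upper bounds apply to $\gamma=1$ as well. So does the lower bound in (i), for matrices with an upper restricted isometry bound.

\begin{theorem}\label{thm:rip}
Let $\Pcal$ be irreducible, closed, convex and CP admissible. Suppose that $\mathrm{CMP}_1$ recovers every $z\in\Sigma_K\cap\Pcal$ using $A$, and that $\|Ax\|_2^2\le\rho\|x\|_2^2$ for all $x\in\Sigma_K$. Then
\[
m\ \ge\ c\,(\rho\log 2K)^{-4}M_{5/3}(N,K),
\]
where $c>0$ is an absolute constant.
\end{theorem}

Comparing the exponents in Theorem~\ref{thm:main} and (\ref{eqn:free}) gives the following.

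\begin{corollary}\label{coro:threshold}
Fix $\gamma\in(0,1)$ and $\nu\ge1$, let $N=\lceil K^\nu\rceil$, and let $K\to\infty$.
\begin{itemize}
\item[(i)] There is $\eta>0$ with $m_\gamma(\R^N_+,K)=O(K^{2-\eta})$ if and only if $\nu<3$. For $7/4<\nu<3$, the orthant needs fewer measurements than $\R^N$ by a power of $K$.
\item[(ii)] If $\nu\le5/3$ or $\nu\ge3$, no irreducible, closed, convex and CP admissible set saves more than a factor $O(\log N)$ over $\R^N$.
\item[(iii)] For $3/2<\nu<7/3$, the set $\{0,1\}^N$ needs fewer measurements than each such convex set by a power of $K$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:limits}
Two points are not settled here. For $5/3<\nu<3$, the two exponents obtained for $\R^N_+$ differ. Also, the lower bounds for $\gamma=1$ weaken for matrices whose margin is polynomially small and whose constant $\rho$ is, at the same time, polynomially large.
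\end{remark}

\section{Necessary and Sufficient Conditions for Exact Recovery on CP Admissible Cones}\label{sect:erc}

Let $\Pcal$ be irreducible, closed, convex and CP admissible. By \cite[Propositions 4.2 and 4.4]{SM}, the set $\cone(\Pcal)=\{\lambda x:\lambda\ge0,\ x\in\Pcal\}$ is a product of copies of $\R$, $\R_+$ and $\R_-$. Changing the signs of some coordinates and of the corresponding columns does not affect the algorithm. Hence we may assume that this cone is
\[
\Ccal=\{x\in\R^N \,:\, x_i\ge0\ \text{ for all } i\notin\Ical_1\}
\]
for some index set $\Ical_1$. The next lemma reduces lower bounds on $\Pcal$ to lower bounds on $\Ccal$.

\begin{lemma}\label{lem:cone}
If $\mathrm{CMP}_\gamma$ on $\Pcal$ recovers every vector in $\Sigma_K\cap\Pcal$, then $\mathrm{CMP}_\gamma$ on $\Ccal$ recovers every vector in $\Sigma_K\cap\Ccal$.
\end{lemma}

\begin{proof}
Take $z\in\Sigma_K\cap\Ccal$ and the first $|\supp(z)|$ steps of a run on $\Ccal$. These involve finitely many points of $\Ccal$, namely $z$ and the minimizers in (S1) and (S3). After multiplication by a small $\lambda>0$, all of them lie in $\Pcal$. Since $\Pcal\subseteq\Ccal$, the scaled minimizers are optimal on $\Pcal$ for the data $\lambda Az$. The scaled run is therefore a run on $\Pcal$, and it succeeds.
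\end{proof}

For $i\in\Ical_1$, let $\varphi_i(t):=|t|$ and $\Ecal_i:=\{1,-1\}$. For $i\notin\Ical_1$, let $\varphi_i(t):=t_+$ and $\Ecal_i:=\{1\}$. When $A_{\bullet\Scal}$ has full column rank and $j\notin\Scal$, define
\[
\beta(\Scal,j):=G_\Scal^{-1}G_{\Scal j},\qquad
\omega(\Scal,j):=\max_{\epsilon\in\Ecal_j}\sum_{i\in\Scal}\varphi_i\big(\epsilon\beta_i(\Scal,j)\big).
\]
Thus $\omega=\|\beta\|_1$ on $\R^N$, and $\omega=\|\beta_+\|_1$ on $\R^N_+$. If $x$ is supported in $\Scal$ and $h=Gx$, then
\begin{equation}\label{eqn:schur}
h_j=\beta(\Scal,j)^Th_\Scal\quad(j\notin\Scal),\qquad
h_i-\beta(\Scal\setminus\{i\},i)^Th_{\Scal\setminus\{i\}}=\sigma_i^2x_i\quad(i\in\Scal),
\end{equation}
where $\sigma_i>0$ is the distance from $A_{\bullet i}$ to the span of the other columns of $A_{\bullet\Scal}$.

The quantity $\omega$ ignores negative coefficients on sign-constrained coordinates, although they can contribute positively to $h_j$. The following lemma shows that this does no harm. It resembles the maximum principles of discrete potential theory \cite{DMS}, except that $G$ may have entries of both signs.

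\begin{lemma}[Maximum principle]\label{lem:max}
Suppose that $A_{\bullet\Scal}$ has full column rank, $j\notin\Scal$, and $\omega(\Scal',j)\le\bar\omega$ for all $\Scal'\subseteq\Scal$. Let $x$ be supported in $\Scal$ and let $h=Gx$. If no $i\in\Scal\setminus\Ical_1$ has both $x_i<0$ and $h_i<0$, then
\[
\varphi_j(h_j)\ \le\ \bar\omega\,\max_{i\in\Scal}\varphi_i(h_i).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in\Ecal_j$. We show by induction on $|\Scal|$ that $\epsilon h_j$ is at most the right-hand side. This is trivial for $\Scal=\emptyset$, and it follows from the induction hypothesis if $\supp(x)\ne\Scal$. So let $\supp(x)=\Scal$, and put $\beta=\beta(\Scal,j)$.

We have $\epsilon\beta_ih_i\le\varphi_i(\epsilon\beta_i)\varphi_i(h_i)$ unless $i\notin\Ical_1$, $\epsilon\beta_i<0$ and $h_i<0$. If there is no such $i$, summing over $\Scal$ and using (\ref{eqn:schur}) proves the claim.

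Otherwise fix such an $i$. By assumption $x_i>0$. Consider $x(t):=x-tG_\Scal^{-1}\mathbf e_i$ for $t\ge0$. On $\Scal$, the vector $Gx(t)$ differs from $h$ only in the $i$th entry, which stays negative. Hence the right-hand side is unchanged, while $\epsilon(Gx(t))_j=\epsilon h_j-t\epsilon\beta_i$ increases. Since $(G_\Scal^{-1})_{ii}>0$, there is a first $t$ at which some entry of $x(t)$ in $\Scal$ vanishes. At this $t$, the vector $x(t)$ still satisfies the hypothesis and has smaller support. The induction hypothesis completes the proof.
\end{proof}

\begin{theorem}\label{thm:erc}
Let $\gamma\in(0,1]$, and let $\mathfrak F$ be a family of index sets that is closed under taking subsets. Then $\mathrm{CMP}_\gamma$ on $\Ccal$ recovers every $z\in\Ccal$ with $\supp(z)\in\mathfrak F$ if and only if the following hold for every $\Scal\in\mathfrak F$:
\begin{itemize}
\item[(i)] $A_{\bullet\Scal}$ has full column rank;
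\item[(ii)] $\omega(\Scal,j)<\gamma$ for all $j\notin\Scal$.
\end{itemize}
\end{theorem}

\begin{proof}
``If''. Let $\supp(z)=\Scal\in\mathfrak F$, let $\Jcal$ be any proper subset of $\Scal$, and let $v$ be the minimizer in (S3) for the index set $\Jcal$. Put $x:=z-v\ne0$ and $h:=Gx$. For $i\in\Jcal$, optimality gives $h_i=0$ if $i\in\Ical_1$ or $v_i>0$, and $h_i\le0$ otherwise. It follows that the gains at $v$ are $\Delta_i=\varphi_i(h_i)^2$ for all $i$, and that they vanish on $\Jcal$.

If $i\notin\Ical_1$ and $x_i<0$, then $v_i>0$ and so $h_i=0$. Thus Lemma~\ref{lem:max} applies to $x$. Since $x^Th=\|Ax\|_2^2>0$, some $i\in\Scal$ has $x_ih_i>0$, and for this index $\varphi_i(h_i)>0$. Consequently,
\begin{equation}\label{eqn:gap}
\max_{j\notin\Scal}\varphi_j(h_j)\ <\ \gamma\max_{i\in\Scal\setminus\Jcal}\varphi_i(h_i).
\end{equation}
Every step therefore selects a new index of $\Scal$. Once $\Jcal=\Scal$, condition (i) makes $z$ the unique minimizer.

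``Only if''. If $A_{\bullet\Scal}w=0$ with $w\ne0$, then for $z=\one_\Scal$ and small $t$ the vector $z+tw$ is also a minimizer at the last step. This proves (i).

We prove (ii) by induction on $|\Scal|$. Fix $j\notin\Scal$ and $\epsilon\in\Ecal_j$, and put $\beta=\beta(\Scal,j)$. For $i\in\Scal$, let $h_i$ be the sign of $\epsilon\beta_i$ if $\varphi_i(\epsilon\beta_i)>0$, and let $h_i=0$ otherwise. We must show $\epsilon\beta^Th<\gamma$, and may assume $h\ne0$. Let $x:=G_\Scal^{-1}h$. If $h_i\ne0$, then $h_i\in\Ecal_i$, so (\ref{eqn:schur}) and the induction hypothesis give
\begin{equation}\label{eqn:sign}
\sigma_i^2h_ix_i\ \ge\ 1-\omega(\Scal\setminus\{i\},i)\ >\ 0.
\end{equation}
Let $\Jcal:=\{i\in\Scal:h_i=0\}$, a proper subset of $\Scal$. For large $\lambda$, the vector $z:=x+\lambda\one_\Jcal$ lies in $\Ccal$ and has support $\Scal$.

We claim that, for large $\lambda$, the first $|\Jcal|$ steps of $\mathrm{CMP}_1$ on $Az$ select exactly $\Jcal$. (Large amplitudes are used for a similar purpose in \cite{SGIH}.) For each proper subset $\Jcal'$ of $\Jcal$, the minimizer in (S3) for $\Jcal'$ depends continuously on $y$, and so do the gains at this minimizer. For $y=A\one_\Jcal$, the induction hypothesis and (\ref{eqn:gap}) show that the largest gain is attained only in $\Jcal\setminus\Jcal'$. The same is then true for $y=Az/\lambda$ with $\lambda$ large, and by homogeneity for $y=Az$. This proves the claim.

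Since $(Gx)_\Jcal=0$, the iterate after these steps is $\lambda\one_\Jcal$, and the residual is $Ax$. The largest gain in $\Scal$ is now $1$, and the gain at $j$ is $\varphi_j(\beta^Th)^2$. As $\mathrm{CMP}_\gamma$ cannot select an index outside $\Scal$, we obtain $\epsilon\beta^Th<\gamma$.
\end{proof}

\begin{remark}
On $\R^N$, Theorem~\ref{thm:erc} is Tropp's condition. On $\R^N_+$, it says that the nonnegative OMP recovers all $K$-sparse nonnegative vectors if and only if
\begin{equation}\label{eqn:perc}
A_{\bullet\Scal}\text{ has full column rank and }\ \|\beta(\Scal,j)_+\|_1<1
\quad\text{for all } |\Scal|\le K,\ j\notin\Scal.
\end{equation}
Inequality (\ref{eqn:gap}) was proved for every proper subset $\Jcal$. Hence the sufficient condition $(\mathbf H)$ of \cite{SM} is also necessary for uniform vector recovery on $\Ccal$ for every $K$. This was shown in \cite{SM} for $K=2$ on $\R^N$ and $\R^N_+$.
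\end{remark}

\section{Lower Bounds on the Number of Measurements}\label{sect:lower}

Since $\|\beta_+\|_1\le\omega$ for every choice of $\Ical_1$, Lemma~\ref{lem:cone} and Theorem~\ref{thm:erc} show that (\ref{eqn:perc}) is necessary for uniform recovery on each convex set under consideration. In this section, Lemma~\ref{lem:max} is used with $\Ical_1=\emptyset$. We express the lower bounds through the one-sided cumulative coherence
\[
\Lambda:=\max_j\ \max_{|\Scal|\le K}\ \sum_{i\in\Scal}G^+_{ij}\ \ge\ 1.
\]

\begin{lemma}\label{lem:lambda}
Let $\gamma\in(0,1)$. The following hold:
\begin{itemize}
\item[(i)] If (\ref{eqn:perc}) holds with $\gamma$ in place of $1$, then $\Lambda\le1/(1-\gamma)$;
\item[(ii)] If (\ref{eqn:perc}) holds and $\|Ax\|_2^2\le\rho\|x\|_2^2$ on $\Sigma_K$, then $\Lambda\le1+\rho(1+\log K)$;
\item[(iii)] If $\mathrm{CMP}_\gamma$ on $\{0,1\}^N$ recovers every $K$-sparse binary vector, then $\Lambda\le2/(1-\gamma)$.
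\end{itemize}
\end{lemma}

\begin{proof}
Fix $j$ and a nonempty set $\Scal\not\ni j$ with $|\Scal|\le K$ and $G_{ij}>0$ for all $i\in\Scal$. Put $h=G\one_\Scal$, so that $h\le\Lambda$.

(i) Lemma~\ref{lem:max} gives $h_j\le\gamma\Lambda$. Adding the diagonal entry yields $\Lambda\le1+\gamma\Lambda$.

(ii) As in (\ref{eqn:sign}), the vector $x=G_\Scal^{-1}\one$ is positive. Moreover $\one^Tx\ge|\Scal|/\rho$ and $x^TG_{\Scal j}=\one^T\beta(\Scal,j)<1$. Hence $\min_{i\in\Scal}G_{ij}\le\rho/|\Scal|$. So the $n$th largest off-diagonal entry of a row is at most $\rho/n$ for $n\le K$, and we sum over $n$.

(iii) For $z=\one_\Scal$, the gains at the first step are $\Delta_i=(2h_i-1)_+$. Since $j$ cannot be selected, $2h_j-1\le2\gamma^2\Lambda$. Thus $\Lambda\le3/2+\gamma\Lambda$.
\end{proof}

All lower bounds below use the inequality behind the Welch bound,
\begin{equation}\label{eqn:welch}
N^2=(\operatorname{tr}G)^2\ \le\ m\,\|G\|_F^2.
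\end{equation}
In each row of $G$, fewer than $K$ entries exceed $\Lambda/K$, and these have sum at most $\Lambda$. Therefore
\begin{equation}\label{eqn:pos}
\frac1N\sum_{i,j}(G^+_{ij})^p\ \le\ \Lambda+N(\Lambda/K)^p,\qquad p=1,2,3.
\end{equation}
Both $G$ and its entrywise cube are positive semidefinite, so the entries of each have nonnegative sum. This gives
\begin{equation}\label{eqn:neg}
\sum_{i,j}G^-_{ij}\le\sum_{i,j}G^+_{ij}\le\frac{2\Lambda N^2}{K},\qquad
\sum_{i,j}(G^-_{ij})^3\le\sum_{i,j}(G^+_{ij})^3.
\end{equation}
Deleting columns preserves (\ref{eqn:perc}) and does not increase $\Lambda$.

\subsection{Lower Bounds from the First Selection Step}

The two halves of the next proof adapt, respectively, the third-degree bound for spherical codes \cite{Lev} and the argument of \cite{Balla}.

\begin{proposition}\label{prop:first}
Every matrix with unit columns satisfies $m\ge M_{3/2}(N,K)/(10\Lambda^2)$.
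\end{proposition}

\begin{proof}
Suppose $N\le K^3$. Apply $\sum t^2\le(\sum t)^{1/2}(\sum t^3)^{1/2}$ to the entries of $G^+$ and of $G^-$. By (\ref{eqn:pos}) and (\ref{eqn:neg}),
\[
\|G\|_F^2/N\ \le\ 2\,(2\Lambda N/K)^{1/2}(2\Lambda^3)^{1/2}=4\Lambda^2\sqrt{N/K}.
\]
Hence $m\ge\sqrt{NK}/(4\Lambda^2)$.

Suppose $N\le K^{3/2}$, and let $w$ be the $j$th column of $G^-$. Then $\langle Aw,A_{\bullet j}\rangle=-\|w\|_2^2$. The entries of $G^+$ above $\Lambda/K$ form a symmetric matrix with row sums at most $\Lambda$, so
\[
\|w\|_2^4\ \le\ w^TGw\ \le\ \Lambda\|w\|_2^2+(\Lambda/K)\|w\|_1^2.
\]
Thus $\|w\|_2^2\le\Lambda+\sqrt{\Lambda/K}\,\|w\|_1$. Averaging over $j$ and using (\ref{eqn:pos}) and (\ref{eqn:neg}), we get $\|G\|_F^2\le5\Lambda^2N$. Hence $m\ge N/(5\Lambda^2)$.

The remaining cases follow by keeping only $K^3$ or $\lfloor K^{3/2}\rfloor$ columns.
\end{proof}

\subsection{A Lower Bound of Order $K^{5/3}$ from the Least Squares Step}

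Negative inner products do no harm at the first step, but they do at later steps. Suppose that the indices already selected are negatively correlated with a wrong index $j$, and positively correlated with the rest of the signal. The least squares fit then overestimates their coefficients, and the resulting residual points toward $A_{\bullet j}$. The next lemma quantifies this effect.

\begin{lemma}\label{lem:second}
Suppose (\ref{eqn:perc}) holds. Let $|\Ical|+|\Jcal|\le K$, $f:=G\one_\Ical$ and $b>0$. If an index $j$ satisfies $G_{jl}\le-b$ for all $l\in\Jcal$, then
\[
f_j+\frac{b}{2\Lambda}\sum_{l\in\Jcal}(f_l)_+\ \le\ 6\Lambda^2.
\]
\end{lemma}

\begin{proof}
Let $u$ minimize $\frac12u^TG^+u-f^Tu$ over all $u\ge0$ supported in $\Jcal$. A minimizer exists because $u^TG^+u\ge\|u\|_2^2$ for $u\ge0$. The first order conditions give $(G^+u)_l\ge f_l$ on $\Jcal$, with equality on $\supp(u)$. Since also $G^+u\ge0$, summing over $\Jcal$ yields
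\[
U:=\|u\|_1\ \ge\ \frac1\Lambda\sum_{l\in\Jcal}(f_l)_+.
\]

We next discard the indices at which $D:=G^-u$ is large. We have $f\le\Lambda$ and $f^Tu=u^TG^+u\ge0$, and $G$ is positive semidefinite. Therefore
\[
u^TD\le u^TG^+u\le\Lambda U,\qquad
\one_\Ical^TD=u^TG^+\one_\Ical-u^Tf\le\Lambda U.
\]
The set $\Bcal:=\{i:D_i>4\Lambda^2\}$ thus satisfies $\sum_{i\in\Bcal}u_i\le U/4$ and $|\Ical\cap\Bcal|\le U/(4\Lambda)$. Let $d:=G^+\one_{\Ical\cap\Bcal}$. Then $0\le d\le\Lambda$, $\sum_{l\in\Jcal}d_l\le U/4$, and $G\one_{\Ical\setminus\Bcal}\ge f-d$. Define $u'_l:=(u_l-d_l)_+$ for $l\notin\Bcal$, and $u'_l:=0$ for $l\in\Bcal$. Then $0\le u'\le u$ and $\|u'\|_1\ge U/2$.

Put $x:=\one_{\Ical\setminus\Bcal}-u'\in\Sigma_K$. If $x_l<0$, then $u'_l=u_l-d_l>0$. As $G_{ll}=1$, this implies
\[
(Gu')_l\le(G^+u')_l\le(G^+u)_l-d_l=f_l-d_l,
\]
and hence $(Gx)_l\ge0$. So $x$ satisfies the hypothesis of Lemma~\ref{lem:max}. Its support avoids $\Bcal$, so $(Gx)_i\le\Lambda+D_i\le5\Lambda^2$ on the support. By Lemma~\ref{lem:max}, the same bound holds at every index. Finally, $(Gx)_j\ge f_j-\Lambda+bU/2$, and the result follows.
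\end{proof}

\begin{theorem}\label{thm:53}
There is an absolute constant $c>0$ such that every matrix satisfying (\ref{eqn:perc}) has
\[
m\ \ge\ c\,\Lambda^{-4}\min\{N,K^{5/3}\}.
\]
\end{theorem}

\begin{proof}
By deleting columns, assume $N\le K^{5/3}$. By decreasing $c$, assume $K$ is so large that $11N\le K^2$ and $N(K+1)e^{-K/12}\le1$. Set
\[
b:=1200\,\Lambda^{5/2}N^{1/2}K^{-3/2}.
\]
Call an unordered pair $\{i,l\}$ an {\em edge} if $b\le-G_{il}\le\sqrt{\Lambda/K}$, and give it the weight $w_{il}:=G_{il}^2\le\Lambda/K$. We claim that the total weight of the edges is at most $\Lambda N$. Suppose not.

\smallskip
$\bullet$ Step 1: a subgraph with large degrees. Keep a set of edges with total weight in $(\Lambda N,2\Lambda N]$, and repeatedly delete vertices of weighted degree less than $\Lambda$. This removes weight less than $\Lambda N$. A nonempty graph remains, on a vertex set $\Vcal$, whose weighted degrees satisfy
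\[
\pi_i\ge\Lambda,\qquad \Pi:=\sum_{i\in\Vcal}\pi_i\le4\Lambda N,\qquad \pi_i\le|\Vcal|\Lambda/K\le\Pi/K.
\]
We write $i\sim l$ for adjacency in this graph.

\smallskip
$\bullet$ Step 2: a random signal. Let $\Ical$ contain each $i\in\Vcal$ independently with probability
\[
p_i:=\frac{K\pi_i}{4\Pi}\in\Big[\frac{K}{16N},\ \frac14\Big],
\]
and let $f:=G\one_\Ical$. Since $\Ex f$ is a positive multiple of $G\pi$,
\begin{equation}\label{eqn:mean}
\sum_{l\in\Vcal}\pi_l\,\Ex f_l\ \ge\ 0.
\end{equation}
Let $\xi=\one_\Ical$, and let $\xi'$ be an independent copy. For $l\in\Vcal$ put $Z:=\sum_{i\sim l}(\xi_i-\xi_i')G_{il}$. Then
\[
v:=\Ex Z^2=2\sum_{i\sim l}p_i(1-p_i)w_{il}\ \ge\ \frac{\Lambda K}{11N}\ \ge\ \frac\Lambda K,
\qquad
\Ex Z^4\le3v^2+\frac\Lambda K\,v\le4v^2.
\]
H\"older's inequality gives $\Ex|Z|\ge v^{3/2}(\Ex Z^4)^{-1/2}\ge\sqrt v/2$. The other terms of $(G(\xi-\xi'))_l$ are independent of $Z$ and have mean zero, so $\Ex|Z|\le2\,\Ex|f_l|$ by Jensen's inequality. Using $2t_+=|t|+t$ and (\ref{eqn:mean}), we obtain
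\begin{equation}\label{eqn:fluct}
\sum_{l\in\Vcal}\frac{\pi_l}{\Pi}\,\Ex(f_l)_+\ \ge\ \frac1{28}\sqrt{\frac{\Lambda K}{N}}.
\end{equation}

\smallskip
$\bullet$ Step 3: the indices selected first. Let $n:=\lfloor K/2\rfloor\ge K/3$, and fix $j\in\Vcal$. The numbers $nw_{jl}/\pi_j$, $l\sim j$, lie in $[0,1]$ and sum to $n$. Hence $j$ has at least $n$ neighbors, and the set $\Jcal$ of the $n$ neighbors with the largest values of $f_l$ satisfies
\[
\sum_{l\in\Jcal}(f_l)_+\ \ge\ n\sum_{l\sim j}\frac{w_{jl}}{\pi_j}(f_l)_+.
\]
If $|\Ical|\le K/2$, we apply Lemma~\ref{lem:second} and average over $j$ with the weights $\pi_j/\Pi$. Since $\sum_{j\sim l}w_{jl}=\pi_l$, this gives
\[
Y:=\sum_{l\in\Vcal}\frac{\pi_l}{\Pi}\Big(f_l+\frac{bn}{2\Lambda}(f_l)_+\Big)\ \le\ 6\Lambda^2.
\]
For every $\Ical$ we have $Y\le N(K+1)$, because the existence of an edge forces $b\le1$. Since $\Ex|\Ical|=K/4$, Chernoff's bound gives $\mathbb P(|\Ical|>K/2)\le e^{-K/12}$. Therefore $\Ex Y\le7\Lambda^2$. On the other hand, (\ref{eqn:mean}) and (\ref{eqn:fluct}) give
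\[
\Ex Y\ \ge\ \frac{bK}{168\Lambda}\sqrt{\frac{\Lambda K}{N}}=\frac{1200}{168}\Lambda^2\ >\ 7\Lambda^2.
\]
This contradiction proves the claim.

\smallskip
It remains to bound $\|G\|_F^2$. The positive entries contribute at most $2\Lambda^2N$ by (\ref{eqn:pos}), and the edges at most $2\Lambda N$ by the claim. By (\ref{eqn:neg}), the entries in $(-b,0)$ contribute at most
\[
b\cdot\frac{2\Lambda N^2}{K}=2400\,\Lambda^{7/2}\,\frac{N^{3/2}}{K^{5/2}}\,N\ \le\ 2400\,\Lambda^{7/2}N.
\]
Finally, if $u$ consists of at most $K$ entries of a column of $G^-$, then $\|u\|_2^4\le u^TGu\le\Lambda\|u\|_2^2$, so $\|u\|_2^2\le\Lambda$. Thus each column of $G$ has fewer than $K$ entries below $-\sqrt{\Lambda/K}$, and all such entries together contribute at most $\Lambda N$. Altogether $\|G\|_F^2\le2405\,\Lambda^4N$, and (\ref{eqn:welch}) completes the proof.
\end{proof}

\section{Construction of Measurement Matrices}\label{sect:upper}

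The construction has two stages. We start from a spherical code whose positive inner products can be far smaller than the Welch bound. We then stack independently permuted copies of it, which suppresses the effect described in Lemma~\ref{lem:second}.

\subsection{A Spherical Code with Small Positive Inner Products}

The code below is a quadratic character construction in the tradition of \cite{Sid,dCvD}. For $r=q$ it is closely related to the strongly regular graphs of elliptic quadrics \cite{CGS}. We use it only as a tool, and verify its properties for completeness.

\begin{lemma}\label{lem:code}
Let $2\le r\le q$ be powers of two, $d:=(r-1)q^2$ and $\alpha:=1/((r-1)q)$. There are unit vectors $v_p\in\R^d$, indexed by a set $\Omega$ of size $rq^3$ that is partitioned into fibers of size $r$, such that:
\begin{itemize}
\item[(i)] $\sum_pv_p=0$ and $\sum_pv_pv_p^T=(|\Omega|/d)I$;
\item[(ii)] distinct points of one fiber have inner product $-1/(r-1)$, and points of different fibers have inner product $\alpha$, $0$ or $-1/q$;
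\item[(iii)] each point is adjacent to at most $|\Omega|/r$ points, where two points are called adjacent if they lie in different fibers and have inner product $-1/q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi:\F_q\to\{\pm1\}$ be a nontrivial additive character, and write $\bar\xi=\xi^q$ for $\xi\in\F_{q^2}$. Let $H\subseteq\F_q$ be an additive subgroup of order $r$, and let $H^\perp:=\{s:\psi(\tau s)=1\text{ for all }\tau\in H\}$. Put $\Omega:=\F_q\times\F_{q^2}\times(\F_q/H^\perp)$. A fiber is obtained by fixing the first two coordinates. For $p=(a,u,s)$, define
\[
v_p(\tau,\xi):=d^{-1/2}\,\psi\big(\tau(a\xi\bar\xi+u\bar\xi+\bar u\xi+s)\big),\qquad \tau\in H\setminus\{0\},\ \xi\in\F_{q^2}.
\]
As functions of $p$, the coordinates are $d^{-1/2}$ times distinct nontrivial characters of $\Omega$. This gives (i).

Let $\chi(s):=(r-1)^{-1}\sum_{\tau\in H\setminus\{0\}}\psi(\tau s)$, which equals $1$ on $H^\perp$ and $-1/(r-1)$ elsewhere. Write $p-p'=(a,u,s)$. If $a=0$, then $\langle v_p,v_{p'}\rangle$ is $0$ for $u\ne0$, and $\chi(s)$ for $u=0$. Now let $a\ne0$. The norm $\xi\bar\xi$ takes each nonzero value of $\F_q$ exactly $q+1$ times, so $\sum_\xi\psi(\tau a\xi\bar\xi)=-q$. Completing the square gives
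\[
\langle v_p,v_{p'}\rangle=-\frac1q\,\chi\big(s+u\bar u/a\big).
\]
This proves (ii), and shows that each point is adjacent to $(q-1)q^2$ points.
\end{proof}

\subsection{Random Concatenation}

Let $L:=\log N\ge1$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. Throughout this subsection, assume that $r$, $q$ and an integer $T$ satisfy
\begin{equation}\label{eqn:param}
64N\le rq^3,\qquad \kappa:=\alpha K\le\varepsilon/L^3,\qquad T\ge L^3/\varepsilon.
\end{equation}
Choose independent, uniformly random injections $p_1,\ldots,p_T:\{1,\ldots,N\}\to\Omega$, called layers, and set
\[
A_{\bullet i}:=T^{-1/2}\big(v_{p_1(i)},\ldots,v_{p_T(i)}\big)\in\R^{Td}.
\]
Then
\[
G=I-R-W+Z,
\]
where $R$ collects the contributions of pairs in a common fiber, $W$ those of adjacent pairs, and $Z$ the rest. These three matrices are symmetric and entrywise nonnegative, they have zero diagonal, and $Z_{ij}\le\alpha$.

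We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $Y_i\le B$ are independent, with $B>0$, $\sum\Ex Y_i\le\mu$ and $\sum\Ex Y_i^2\le V$, then with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eqn:bern}
\sum Y_i\ \le\ \mu+\sqrt{2V\lambda}+B\lambda.
\end{equation}
For indicator variables we may take $V=\mu$ and $B=1$, and the right-hand side is at most $2\mu+2\lambda$.

Conditionally on the images of an index set $\Jcal$, the layers are independent. In each layer, the images of a disjoint set $\Ical$ are sampled without replacement from the remaining points, of which there are at least $|\Omega|/2$. By \cite[Theorem 4]{Hoeffding}, the moment generating function of a sum over such a sample is at most that for sampling with replacement. Since (\ref{eqn:bern}) is derived from a bound on this function, it applies to these sums as well.

\begin{lemma}\label{lem:random}
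With positive probability, the following hold for all $i\ne j$ and all disjoint index sets $\Ical,\Jcal$ with $|\Ical|+|\Jcal|\le K$:
\begin{itemize}
\item[(i)] every row sum of $R$ is at most $1/8$;
\item[(ii)] $W_{ij}\le\sigma:=4\alpha+8L/(qT)$;
\item[(iii)] $\one_\Ical^TG\one_\Jcal\le\delta_1\sqrt{|\Ical||\Jcal|}$, where $\delta_1:=6\sqrt{\kappa L/(qT)}+4\kappa L/T$;
\item[(iv)] $\one_\Ical^TW\one_\Jcal\le\delta_2\sqrt{|\Ical||\Jcal|}$, where $\delta_2:=5\kappa^{1/3}+6\sqrt{L/T}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) and (ii), we condition on the images of $j$ and take $\lambda=4L$. For (iii) and (iv), we may assume $1\le|\Jcal|\le|\Ical|=n$; we condition on the images of $\Jcal$ and take $\lambda=4nL$. There are at most $N^{2n}$ such pairs $(\Ical,\Jcal)$. The total failure probability is thus at most $2N^{-2}+2\sum_{n\ge1}N^{-2n}<1$.

(i) The number of pairs $(i,t)$ with $i\ne j$ and $p_t(i)$ in the fiber of $p_t(j)$ has mean at most $2TN(r-1)/|\Omega|$. Each pair contributes $1/(T(r-1))$. So the row sum is at most $4N/|\Omega|+8L/T\le1/8$.

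(ii) The number of layers in which $i$ and $j$ are adjacent has mean at most $2T/r$. Each such layer contributes $1/(qT)$, and $1/(rq)\le\alpha$.

(iii) Let $y_t:=\sum_{l\in\Jcal}v_{p_t(l)}$, so that $\|y_t\|_2^2\le(1+\kappa)|\Jcal|\le2|\Jcal|$. Then $T\one_\Ical^TG\one_\Jcal$ is the sum of the $nT$ variables $\langle y_t,v_{p_t(i)}\rangle$, $i\in\Ical$, each of which is at most $\alpha|\Jcal|$. By Lemma~\ref{lem:code}(i), the sum of $\langle y_t,v_p\rangle$ over $p\notin p_t(\Jcal)$ is $-\|y_t\|_2^2$, so each variable has nonpositive mean. By the same statement, its second moment is at most $4|\Jcal|/d$. Now (\ref{eqn:bern}) gives
\[
T\one_\Ical^TG\one_\Jcal\ \le\ \sqrt{32\,Tn^2|\Jcal|L/d}+4\alpha n|\Jcal|L.
\]
Divide by $T\sqrt{n|\Jcal|}$, and use $n\le K$ and $K/d=\kappa/q$.

(iv) Let $Q_t$ be the adjacency matrix on $\{1,\ldots,N\}$ in layer $t$, so that $W=(qT)^{-1}\sum_tQ_t$. The Gram matrix of a layer is positive semidefinite, and is entrywise at most $I+\alpha\one\one^T-Q_t/q$. Hence $x^TQ_tx\le2q\|x\|_2^2$ for all $0\le x\in\Sigma_K$. Taking $x$ to be a sum of two normalized indicator vectors, we get
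\begin{equation}\label{eqn:layer}
\one_{\Ical'}^TQ_t\one_\Jcal\ \le\ 2q\sqrt{|\Ical'||\Jcal|}\qquad\text{for all }\Ical'\subseteq\Ical.
\end{equation}
Put $\theta:=\kappa^{1/3}$. Call a pair $(i,t)$ with $i\in\Ical$ heavy if $(Q_t\one_\Jcal)_i>\theta q\sqrt{|\Jcal|/n}$. The mean of $(Q_t\one_\Jcal)_i$ is at most $2|\Jcal|/r$. By Markov's inequality, a pair is heavy with probability at most $2\kappa/\theta=2\theta^2$. By (\ref{eqn:bern}), there are at most $4\theta^2Tn+8nL$ heavy pairs. We bound their contribution by (\ref{eqn:layer}) in each layer, and apply the Cauchy--Schwarz inequality over the layers:
\[
\sum_t\one_\Ical^TQ_t\one_\Jcal\ \le\ T\theta q\sqrt{n|\Jcal|}+2q\sqrt{|\Jcal|\,T\,(4\theta^2Tn+8nL)}.
\]
Division by $qT\sqrt{n|\Jcal|}$ gives (iv).
\end{proof}

The passage from indicator vectors to general vectors is standard; compare the flat restricted isometry property in \cite{BDFKK}.

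\begin{lemma}\label{lem:flat}
Let $|\Scal|\le K$ and $\delta\ge0$. Suppose a matrix $B$ satisfies $\one_\Ical^TB\one_\Jcal\le\delta\sqrt{|\Ical||\Jcal|}$ for all disjoint $\Ical,\Jcal\subseteq\Scal$. Then $x^TBx'\le2L\delta\|x\|_2\|x'\|_2$ for all $x,x'\ge0$ with disjoint supports in $\Scal$. If $B$ has zero diagonal, then also $x^TBx\le4L\delta\|x\|_2^2$ for all $x\ge0$ supported in $\Scal$.
\end{lemma}

\begin{proof}
Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the entries of $x$, followed by zeros, and let $\Ical_n$ index the $n$ largest. Then $x=\sum_nc_n\one_{\Ical_n}/\sqrt n$ with $c_n=(x_{(n)}-x_{(n+1)})\sqrt n\ge0$, and
\[
\sum_nc_n=\sum_nx_{(n)}\big(\sqrt n-\sqrt{n-1}\big)\ \le\ \|x\|_2\sqrt{1+\log K}\ \le\ \|x\|_2\sqrt{2L}.
\]
Expanding both $x$ and $x'$ in this way proves the first claim. For the second, split the entries of $x$ uniformly at random into two vectors $x',x''$, and use $x^TBx=4\,\Ex\,(x')^TBx''$.
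\end{proof}

\begin{proposition}\label{prop:matrix}
Assume (\ref{eqn:param}). A matrix with the properties in Lemma~\ref{lem:random} satisfies the following:
\begin{itemize}
\item[(i)] $G_{ij}\le\varepsilon/K$ for $i\ne j$, and $\frac34\|x\|_2^2\le\|Ax\|_2^2\le\frac54\|x\|_2^2$ for $x\in\Sigma_K$;
\item[(ii)] if in addition $T\ge\sqrt r$, then $\|\beta(\Scal,j)_+\|_1\le C_0\varepsilon$ for all $|\Scal|\le K$ and $j\notin\Scal$, where $C_0$ is an absolute constant.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We have $G_{ij}\le\alpha\le\varepsilon/K$. For $|\Scal|\le K$, the spectral norms satisfy $\|R_\Scal\|\le1/8$ and $\|Z_\Scal\|\le\kappa$. The norm of the nonnegative matrix $W_\Scal$ is attained at a nonnegative vector, so Lemma~\ref{lem:flat} gives
\[
\|W_\Scal\|\le4L\delta_2\le20\varepsilon^{1/3}+24\varepsilon^{1/2}.
\]
Thus $\|G_\Scal-I\|\le1/4$ when $\varepsilon$ is small.

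(ii) Put $E:=Z-W$. Its entries are at most $\alpha$, and at most $\sigma$ in absolute value. We first remove the effect of the fibers. By the Neumann series, $u:=(I-R_\Scal)^{-1}R_{\Scal j}$ is nonnegative and $\|u\|_1\le1$. The vector $\beta':=\beta(\Scal,j)+u$ satisfies
\[
G_\Scal\beta'=E_{\Scal j}+E_\Scal u=:g,\qquad g\le2\alpha,\qquad\|g\|_\infty\le2\sigma.
\]
By (i), $\|\beta'\|_2\le3\sigma\sqrt K$. Let $x:=\beta'_+$ and $x':=\beta'_-$. By (i), Lemma~\ref{lem:random}(iii) and Lemma~\ref{lem:flat},
\[
\tfrac34\|x\|_2^2\ \le\ x^TG_\Scal x=x^Tg+x^TG_\Scal x'\ \le\ \big(2\alpha+6L\delta_1\sigma\big)\sqrt K\,\|x\|_2.
\]
Since $\beta(\Scal,j)\le\beta'$, it follows that
\[
\|\beta(\Scal,j)_+\|_1\ \le\ \sqrt K\|x\|_2\ \le\ 3\kappa+8L\delta_1\sigma K.
\]
Here $\sigma K\le4\kappa+8\kappa Lr/T$. From $T^2\ge r$ and $q\ge r$ we get $r/T^2\le1$ and $r/(T\sqrt{qT})\le1$. Expanding the product therefore gives $L\delta_1\sigma K\le120\kappa L^3\le120\varepsilon$.
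\end{proof}

\section{Proofs of the Main Results and an Application to the Nonnegative Lasso}\label{sect:proofs}

We need one more sufficient condition, for the binary cube.

\begin{lemma}\label{lem:binary}
Suppose $G_{ij}\le1/(2K)$ for $i\ne j$, and $\|Ax\|_2^2\ge\frac34\|x\|_2^2$ on $\Sigma_K$. Then $\mathrm{CMP}_\gamma$ on $\{0,1\}^N$ recovers every $K$-sparse binary vector, for each $\gamma\in(0,1]$.
\end{lemma}

\begin{proof}
Let $z=\one_\Scal$, and suppose $\Jcal_k$ is a proper subset of $\Scal$. Then $z-x^k=\one_\Ical$ for a nonempty set $\Ical\subseteq\Scal$. Put $h=G\one_\Ical$. For $j\notin\Scal$ the gain is $(2h_j-1)_+=0$, and on $\Jcal_k$ the gains vanish because $x^k$ is optimal. Since $\sum_{i\in\Ical}h_i\ge\frac34|\Ical|$, some $i\in\Ical$ has positive gain. So the next index lies in $\Scal\setminus\Jcal_k$. At the last step, $z$ is the unique minimizer because $A_{\bullet\Scal}$ has full column rank.
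\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:rip}, and of (\ref{eqn:free})]
{\em Lower bounds.} For a convex set $\Pcal$, Lemma~\ref{lem:cone} and Theorem~\ref{thm:erc} give (\ref{eqn:perc}) with $\gamma$ in place of $1$, after sign changes that do not affect $\rho$. By Proposition~\ref{prop:first} and Theorem~\ref{thm:53},
\[
m\ \ge\ c\,\Lambda^{-4}M_{5/3}(N,K).
\]
Statements (i) and (ii) of Lemma~\ref{lem:lambda} now yield Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:rip}, respectively. The lower bound for $\{0,1\}^N$ follows from Lemma~\ref{lem:lambda}(iii) and Proposition~\ref{prop:first}.

On $\R^N$, Lemma~\ref{lem:lambda}(i) applies after any change of column signs. Hence (\ref{eqn:pos}) holds with $|G_{ij}|$ in place of $G^+_{ij}$ and $1/(1-\gamma)$ in place of $\Lambda$. The case $p=2$ and (\ref{eqn:welch}) give the lower bound in (\ref{eqn:free}).

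{\em Upper bounds.} The identity matrix works with $m=N$. A random matrix with entries $\pm m^{-1/2}$ and $m=O(\gamma^{-2}K^2\log N)$ rows satisfies $|G_{ij}|\le\gamma/(4K)$ for all $i\ne j$ with positive probability. In that case $\|\beta(\Scal,j)\|_1\le\gamma/3$ by the Neumann series, and Lemma~\ref{lem:binary} applies too. This proves the upper bound in (\ref{eqn:free}), and accounts for the terms $N$ and $K^2$ in Theorem~\ref{thm:main}.

It remains to treat $N\le K^3$. Put $M:=\max\{K^{3/2},\sqrt{NK}\}\le K^2$. Fix a small $\varepsilon\le\gamma/2$ with $C_0\varepsilon<\gamma$, and let $K':=2KL^3/\varepsilon$. Let $q$ and then $r$ be the least powers of two such that
\[
q\ge\max\big\{\sqrt{K'},\ 8\sqrt{N/K'}\big\},\qquad r\ge\max\{2,\ K'/q\}.
\]
For small $\varepsilon$ we have $2\le r\le q\le K'$ and $K'\le rq\le2K'$. The first two conditions in (\ref{eqn:param}) hold, since $rq^3\ge K'q^2\ge64N$ and $\alpha\le2/K'$. Moreover, with constants depending on $\gamma$,
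\[
d\le2K'q=O\big(L^{9/2}M\big),\qquad
d\sqrt r=O\big(K'\sqrt{K'q}\big)=O\big(L^{21/4}K\sqrt M\big).
\]
With $T=\lceil L^3/\varepsilon\rceil$, Proposition~\ref{prop:matrix}(i) and Lemma~\ref{lem:binary} give recovery on $\{0,1\}^N$ from $Td=O(L^8M)$ measurements. With $T=\lceil L^3/\varepsilon+\sqrt r\,\rceil$, Proposition~\ref{prop:matrix} and Theorem~\ref{thm:erc} give recovery on $\R^N_+$ from $O(L^8K\sqrt M)$ measurements. Finally, $K\sqrt M=\max\{K^{7/4},K^{5/4}N^{1/4}\}$.
\end{proof}

We close with the nonnegative Lasso, $\min_{x\ge0}\frac12\|y-Ax\|_2^2+\lambda\one^Tx$. Its support recovery for small $\lambda$ is governed by the one-sided form of the condition of Fuchs \cite{Fuchs}, also known as the irrepresentable condition \cite{ZY}; see \cite{IDP}. The uniform version with a margin reads
\begin{equation}\label{eqn:irr}
A_{\bullet\Scal}\text{ has full column rank and }\ \one^T\beta(\Scal,j)\le\gamma
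\quad\text{for all } |\Scal|\le K,\ j\notin\Scal.
\end{equation}

\begin{corollary}\label{coro:lasso}
Fix $\gamma\in(0,1)$. The least number of rows of a matrix with $N$ unit columns satisfying (\ref{eqn:irr}) lies between $c\,M_{3/2}(N,K)$ and $C\,M_{3/2}(N,K)\log^8N$.
\end{corollary}

\begin{proof}
Assume (\ref{eqn:irr}). We claim that $(Gx)_j\le\gamma\max_{i\in\Scal}((Gx)_i)_+$ whenever $x\ge0$ is supported in $\Scal$, $|\Scal|\le K$ and $j\notin\Scal$. If $\beta(\Scal,j)\ge0$, this follows from (\ref{eqn:schur}). If some $\beta_i(\Scal,j)<0$, move $x$ in the direction $-G_\Scal^{-1}\mathbf e_i$ until an entry in $\Scal$ is zero. The left-hand side does not decrease and the right-hand side does not increase, so the claim follows by induction on $|\Scal|$. As in Lemma~\ref{lem:lambda}(i), we get $\Lambda\le1/(1-\gamma)$, and Proposition~\ref{prop:first} gives the lower bound.

The matrices used above for $\{0,1\}^N$ satisfy $G_{ij}\le\gamma/(2K)$ for $i\ne j$, and $\|G_\Scal^{-1}\|\le4/3$ for $|\Scal|\le K$. We verify (\ref{eqn:irr}) for them by induction on $|\Scal|$. The induction hypothesis and (\ref{eqn:schur}) show that $x=G_\Scal^{-1}\one$ is positive. Hence
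\[
\one^T\beta(\Scal,j)=x^TG_{\Scal j}\le\frac{\gamma}{2K}\,\one^TG_\Scal^{-1}\one<\gamma.\qedhere
\]
\end{proof}

\begin{remark}
On $\R^N$, the irrepresentable condition for all sign patterns coincides with Tropp's condition, so the two methods need the same number of measurements. On $\R^N_+$ they differ by a power of $K$. For example, when $N=K^2$, condition (\ref{eqn:irr}) can be met with $K^{3/2+o(1)}$ rows, whereas $\mathrm{CMP}_\gamma$ needs at least $cK^{5/3}$.
\end{remark}

\section{Conclusions}\label{sect:concl}

We have characterized uniform exact recovery via constrained matching pursuit on convex CP admissible cones, and used this characterization to measure the value of a constraint. With a fixed selection margin, nonnegativity breaks the quadratic barrier precisely below the threshold $N=K^3$. No irreducible convex CP admissible set goes below the order $\min\{N,K^{5/3}\}$. For binary vectors and for the irrepresentable condition of the nonnegative Lasso, the optimal number of measurements is determined up to logarithmic factors. The questions left in Remark~\ref{rem:limits} are to find the exact exponent on $\R^N_+$ for $K^{5/3}\ll N\ll K^3$, and to remove the dependence on $\rho$ from Theorem~\ref{thm:rip}.

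\begin{thebibliography}{99}

\bibitem{Balla} I. Balla. Small codes. arXiv:2305.19047, 2023.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. {\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova. Explicit constructions of RIP matrices and related problems. {\it Duke Math. J.}, 159, 2011.

\bibitem{BEZ} A. M. Bruckstein, M. Elad, and M. Zibulevsky. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. {\it IEEE Trans. Inform. Theory}, 54, 2008.

\bibitem{dCvD} D. de Caen and E. R. van Dam. Association schemes related to Kasami codes and Kerdock sets. {\it Des. Codes Cryptogr.}, 18, 1999.

\bibitem{CGS} P. J. Cameron, J.-M. Goethals, and J. J. Seidel. Strongly regular graphs having strongly regular subconstituents. {\it J. Algebra}, 55, 1978.

\bibitem{DMS} C. Dellacherie, S. Mart\'inez, and J. San Mart\'in. {\it Inverse M-Matrices and Ultrametric Matrices}. Springer, 2014.

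\bibitem{FR} S. Foucart and H. Rauhut. {\it A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. {\it IEEE Trans. Inform. Theory}, 50, 2004.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{IDP} Y. Itoh, M. F. Duarte, and M. Parente. Perfect recovery conditions for non-negative sparse modeling. arXiv:1512.02743, 2015.

\bibitem{Lev} V. I. Levenshtein. On bounds for packings in $n$-dimensional Euclidean space. {\it Soviet Math. Dokl.}, 20, 1979.

\bibitem{NSID} T. T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune. $K$-step analysis of orthogonal greedy algorithms for non-negative sparse representations. {\it Signal Processing}, 188, 2021.

\bibitem{Rauhut} H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. {\it Sampl. Theory Signal Image Process.}, 7, 2008.

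\bibitem{SM} J. Shen and S. Mousavi. Exact support and vector recovery of constrained sparse vectors via constrained matching pursuit. arXiv:1903.07236, 2019.

\bibitem{Sid} V. M. Sidel'nikov. On mutual correlation of sequences. {\it Soviet Math. Dokl.}, 12, 1971.

\bibitem{SGIH} C. Soussen, R. Gribonval, J. Idier, and C. Herzet. Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. {\it IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{Tropp} J. A. Tropp. Greed is good: algorithmic results for sparse approximation. {\it IEEE Trans. Inform. Theory}, 50, 2004.

\bibitem{Welch} L. R. Welch. Lower bounds on the maximum cross correlation of signals. {\it IEEE Trans. Inform. Theory}, 20, 1974.

\bibitem{YWD} M. Yaghoobi, D. Wu, and M. E. Davies. Fast non-negative orthogonal matching pursuit. {\it IEEE Signal Process. Lett.}, 22, 2015.

\bibitem{ZY} P. Zhao and B. Yu. On model selection consistency of Lasso. {\it J. Mach. Learn. Res.}, 7, 2006.

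\end{thebibliography}

\end{document}
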